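# A Short Analysis of Greedy Redundancy Elimination for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchically Aggregated computation Graphs (HAGs) speed up graph neural networks by sharing partial aggregations. The main theorem of Jia et al. (2019) asserts that their greedy search obtains a $1-1/e$ fraction of the optimal savings for set aggregations. **That theorem is false**, as Porter and Wootters first showed, so it cannot be proved at full strength. We prove a sharp replacement for the same algorithm and cost function. Against binary HAGs of any depth and the same capacity, a short counting argument gives the fraction $1/6$. One more lemma raises this to $7/36$, and an explicit graph shows that $7/36$ is best possible. If the competing HAG has unbounded in-degrees, no positive constant holds.

## 1 Introduction

A layer of a graph neural network (GNN) combines, at every node, the activations of that node's neighbors. Overlapping neighborhoods cause repeated work. Jia et al. [1] avoid it by inserting at most $k$ shared aggregation nodes, each time merging the pair of inputs used together most often. Their Theorem 3 claims that, for set aggregations, the result $\widehat G$ satisfies

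$$\mathrm{cost}(\widehat G)\le \tfrac1e\,\mathrm{cost}(G)+\big(1-\tfrac1e\big)\,\mathrm{cost}(H),\tag{1}$$

where $G$ is the original computation graph and $H$ is an optimal HAG with at most $k$ aggregation nodes.

However, one merge can destroy several others. Take $k=6$ and the nine neighborhoods

$$\{a,b,a_i,b_i\},\qquad \{a,a_i\},\qquad \{b,b_i\}\qquad(i=1,2,3).$$

They need 15 binary aggregations without sharing. The unique most frequent pair is $\{a,b\}$. Once it is merged, no pair repeats, so the search ends with 13 aggregations. Sharing the six pairs $\{a,a_i\}$ and $\{b,b_i\}$ needs only 9. Since $13>9+6/e$, inequality (1) fails. This is a tie-free variant of the counterexample of Porter and Wootters [2].

This paper determines what the search does guarantee. The idea is to count deleted edges. If a node of $H$ serves $m$ neighborhoods, any two activations below it occur together at least $m$ times. The search can make that pair infrequent only by deleting edges, and a telescoping sum prevents any deletion from being charged twice.

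Our contributions are the following.

- We give a short proof of the ratio $1/6$, using neither submodularity nor matchings.
- We refine it to the exact worst-case ratio $7/36$.
- We show that the worst-case ratio is $\Theta(1/\Delta)$ against HAGs whose aggregation nodes have in-degree at most $\Delta$.

## 2 Related Work

**Greedy HAG search.** The closest work is by Porter and Wootters [2], who refuted (1) with an example of ratio $1/2$. Using hypergraph matchings, they proved a ratio of $\frac1d(1-1/e)$ for single-layer HAGs of in-degree $d$. Their objective is the savings plus $k(d-1)$, and they conjectured a similar result for the savings themselves. We prove a constant ratio for the savings when $d=2$, at any depth.

**Linear circuits.** Binary HAGs are essentially cancellation-free circuits [3], and the search is Paar's heuristic [4] with a budget. Associating with each gate the rectangle formed by the inputs and outputs connected to it is standard in this area [5]. We use that device below.

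**Byte-pair encoding.** For the analogous algorithm on strings, Kozma and Voderholzer [6] proved the ratio $1/3$. Baliga, Xie and Byju [7] obtained the tight ratio $(1-e^{-2})/2$. They bound the optimum by a multiple of the progress so far plus $k$ times the current top frequency, using frequent pairs inside the optimum as witnesses. Our inequality (5) has the same form. Their results do not transfer directly, because only adjacent symbols can merge and their objective does not charge for computing a new symbol.

## 3 Hierarchically Aggregated Computation Graphs

Each node of the input graph appears once as a *source*, holding its previous activation, and once as a *target*. The GNN-graph $G$ has edge set $E=\{(a,v):a\in N(v)\}$. Any family of sets can be realized as neighborhoods, so we describe examples by listing these.

A HAG is an acyclic graph that places *aggregation nodes*, each with at least one input, between the sources and the targets. It is *binary* if every aggregation node has two inputs. Targets may have any in-degree.

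- **Set aggregation.** A HAG is *equivalent* to $G$ if it has exactly one path from $a$ to $v$ when $(a,v)\in E$, and none otherwise. This is the definition in [2], and it is what summation requires. An idempotent operation such as max also tolerates repeated paths. Our counterexamples remain valid in that larger class, but our guarantees concern the definition above.
- **Sequential aggregation.** Here $N(v)$ is a list, folded from left to right. Inputs are ordered, and only a node's first input may be an aggregation node. Equivalence means that the inputs of each target $v$ expand to $N(v)$.

For a source or aggregation node $z$, let $\mathrm{cover}(z)$ consist of the sources that reach $z$. A source covers itself. Let $U(z)$ be the set of targets reachable from $z$.

## 4 HAG Search Algorithm

### 4.1 Cost Function

As in [1], a target or aggregation node with $j$ inputs costs $\alpha(j-1)$, where $\alpha>0$. Updates add a term that is the same for all HAGs. The *savings* of a HAG $H$ are

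$$S(H)=\big(\mathrm{cost}(G)-\mathrm{cost}(H)\big)/\alpha .$$

Thus (1) says that $S(\widehat G)\ge(1-1/e)S(H)$.

### 4.2 Search Algorithm

The *redundancy* of a pair of nodes is the number of targets that currently have both as inputs. The search [1, Algorithm 3] starts from $G$ and repeats the following at most $k$ times, where $k$ is the *capacity*.

1. Choose a pair $\{x,y\}$ of maximum redundancy $r$, breaking ties arbitrarily. Stop if $r\le1$.
2. Create a node $w$ with inputs $x,y$, and replace $x,y$ by $w$ at those $r$ targets.

Each iteration preserves equivalence and saves $r-1$. For sequential aggregation, only the first two current inputs of each target are counted and replaced. We write $\widehat G$ for the output.

The sequential guarantee [1, Theorem 2] is unaffected by the counterexample. Appendix A proves it for completeness.

**Theorem 1.** *For sequential aggregation and $k\ge|E|$, the output $\widehat G$ has minimum cost among equivalent HAGs.*

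The remaining results concern set aggregation and hold for every graph, capacity and tie-breaking rule. Appendix B gives the short argument.

**Theorem 2.** *Let $H$ be an equivalent binary HAG with at most $k$ aggregation nodes. Then $S(\widehat G)\ge S(H)/6$.*

Appendix C refines that argument to the exact constant.

**Theorem 3.** *Under the same hypothesis, $S(\widehat G)\ge\frac7{36}S(H)$. Equivalently,*

$$\mathrm{cost}(\widehat G)\le\tfrac{29}{36}\,\mathrm{cost}(G)+\tfrac7{36}\,\mathrm{cost}(H).$$

*No larger constant can replace $7/36$.*

Appendix D extends the comparison to other in-degrees.

**Corollary 4.** *Let $H$ be an equivalent HAG.*

1. *If $H$ has at most $k$ aggregation nodes, each of in-degree at most $\Delta$, where $\Delta\ge2$, then $S(\widehat G)\ge\frac{7}{36(\Delta-1)}S(H)$.*
2. *If $k\ge|E|$, then $S(\widehat G)\ge\frac7{36}S(H)$ with no further restriction on $H$.*

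## 5 Worst-Case Examples

### 5.1 Large In-Degree

Let two targets have the same $\Delta$ neighbors, and let $k=1$. The search saves 1, while one aggregation node of in-degree $\Delta$ saves $\Delta-1$. So Corollary 4 has the right order in $\Delta$, and no positive constant works for all in-degrees.

### 5.2 Tightness of 7/36

**Graph.** Let $I=\{1,2\}$ and $J=\{3,4,5\}$. At each vertex $g$ of the cube $\{0,1\}^5$, place sources $x^g_1,\dots,x^g_5$ and $c^g_{ij}$ for $(i,j)\in I\times J$. Put $T^g_{ij}=\{x^g_i,x^g_j,c^g_{ij}\}$. For each $(i,j)$, create

- a *small* target $\{x^g_i,x^g_j\}$ for every vertex $g$;
- a *large* target $T^g_{ij}\cup T^h_{ij}$ for every cube edge $\{g,h\}$ in direction $i$ or $j$.

**A good HAG.** For each of the $32\cdot6=192$ triples, aggregate $x_i^g$ with $x_j^g$, and then aggregate the result with $c^g_{ij}$. The first node serves three targets and the second serves two. This binary HAG has $k=384$ aggregation nodes and saves $192\cdot3=576$.

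**A run of the search.** Among sources at one cube vertex, the pairs $\{x_i^g,x_j^g\}$ have redundancy 3 and all others have redundancy at most 2.

Sources at different vertices meet only in the large targets of a cube edge $\{g,h\}$, say in direction $s$. There are three such targets if $s\in I$ and two if $s\in J$. Any two of them share only the *bridge* $\{x_s^g,x_s^h\}$. Hence bridges are the only repeated pairs across vertices, and the node created by merging a bridge lies in no repeated pair. Different bridges occur in disjoint sets of targets.

The search may therefore begin with the 32 bridges in directions $I$, saving 2 each. The maximum redundancy is then 2, so it may continue with the 48 bridges in directions $J$, saving 1 each.

The three targets associated with $T^g_{ij}$ now retain from it the pairs $\{x_i^g,x_j^g\}$, $\{x_i^g,c_{ij}^g\}$ and $\{x_j^g,c_{ij}^g\}$. No pair repeats, so the search stops. It has saved $64+48=112=\frac7{36}\cdot576$.

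## 6 Conclusion

The $1-1/e$ guarantee for greedy HAG search is false, but a constant guarantee against binary HAGs follows from counting deleted edges. Under arbitrary tie-breaking, the exact constant is $7/36$.

## A Proof of Theorem 1

We count prefixes, as in [1]. One binary step extends one list by one source. Every equivalent HAG therefore spends at least one step on each distinct prefix, of length at least two, of the lists $N(v)$. We show that $\widehat G$ spends exactly one.

Let $P$ consist of the single sources and the lists computed by the current aggregation nodes. The search keeps $P$ closed under nonempty prefixes, and keeps each target's first input equal to its longest prefix in $P$. Indeed, an iteration extends some $p\in P$ to a list $pa\notin P$. By the invariant, the targets with first inputs $p,a$ are exactly those whose lists begin with $pa$, and all of them are rewritten.

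Since $k\ge|E|$, the search ends with no repeated pair. A prefix outside $P$ then belongs to only one target, because two such targets would have the same first two inputs. So each prefix of length at least two is computed once, either by its aggregation node or by its only target. ∎

## B Proof of Theorem 2

**The search.** Let $r_1,r_2,\dots$ be the redundancies of the merged pairs, so $S(\widehat G)=\sum_i(r_i-1)$. The maximum redundancy never increases, because old pairs gain no targets and the $i$-th new node feeds only $r_i$ targets. Let $\rho$ be the larger of 1 and the final maximum redundancy.

Let $D_t\subseteq E$ be the set of original edges deleted in iterations with $r_i>t$, and put $d_t=|D_t|$. Iteration $i$ deletes $2r_i$ edges, so

$$d_t\le\sum_{i:\,r_i>t}2r_i.\tag{2}$$

For $t\ge\rho$, these iterations form an initial segment of the run, after which every redundancy is at most $t$. Hence:

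> $(*)$ If $t\ge\rho$ and $a\ne b$ are sources, at most $t$ targets $v$ have both $(a,v)$ and $(b,v)$ in $E\setminus D_t$.

**The competitor.** Discard the aggregation nodes of $H$ that reach no target, which can only increase $S(H)$. Ignore sources that reach no target. Below, $\mathrm{cover}$ and $U$ refer to $H$, the index $w$ ranges over its aggregation nodes, and $m_w=|U(w)|$.

The paths into a target $v$ form a tree with leaves $N(v)$. So the in-degree of $v$ is $|N(v)|$ minus the number of aggregation nodes that reach $v$. Each aggregation node costs one step itself, which gives

$$S(H)=\sum_w(m_w-1).\tag{3}$$

A *block* is a pair $(C,U)$ of nonempty sets with $C\times U\subseteq E$. For a function $f$ on blocks and a node $w$ with inputs $x,y$, define

$$\gamma_f(w)=f(\mathrm{cover}(x),U(w))+f(\mathrm{cover}(y),U(w))-f(\mathrm{cover}(w),U(w)).$$

Since paths are unique, $\mathrm{cover}(w)$ is the disjoint union of $\mathrm{cover}(x)$ and $\mathrm{cover}(y)$.

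**Lemma 5.** *Suppose $f$ is nonnegative and superadditive, meaning $f(C,U'\sqcup U'')\ge f(C,U')+f(C,U'')$. Then*

$$\sum_w\gamma_f(w)\le\sum_{\text{sources }a}f(\{a\},U(a)).$$

*Proof.* Let $z$ be a source or aggregation node. Since paths are unique, the sets $U(w)$ with $z\to w$ are disjoint subsets of $U(z)$. Thus

$$\sum_{w:\,z\to w}f(\mathrm{cover}(z),U(w))\le f(\mathrm{cover}(z),U(z)).$$

Sum over $z$, and move the right-hand terms of the aggregation nodes to the left. ∎

**Lemma 6.** *For every integer $t\ge\rho$,*

$$\sum_w\max(m_w-t,0)\le d_t+d_{t+1}.\tag{4}$$

*Proof.* Give edges the weights $p=\mathbf 1_{D_t}+\mathbf 1_{D_{t+1}}$, and let

$$f(C,U)=\min_{a\in C}\sum_{v\in U}p(a,v).$$

This function is nonnegative and superadditive, and the right side of Lemma 5 equals $d_t+d_{t+1}$.

The third term of $\gamma_f(w)$ is the smaller of the first two, so $\gamma_f(w)$ is the larger. Apply $(*)$, at $t$ and at $t+1$, to the two sources attaining these minima. It shows that the first two terms sum to at least $(m_w-t)+(m_w-t-1)$. Both are nonnegative integers, so the larger is at least $\max(m_w-t,0)$. ∎

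We now prove the theorem in two cases.

**Case 1: $\rho=1$.** By (3) and (4), $S(H)\le d_1+d_2$. In (2), an iteration contributes 4 to the bound on $d_1+d_2$ if $r_i=2$, and $4r_i$ if $r_i\ge3$. Both are at most $6(r_i-1)$, so $S(H)\le6S(\widehat G)$.

**Case 2: $\rho\ge2$.** The search made $k$ iterations, all with $r_i\ge\rho$. By (3) and (4),

$$S(H)\le d_t+d_{t+1}+k(t-1)\qquad(t\ge\rho).\tag{5}$$

Average this over $t=\rho$ and $t=\rho+4$, and apply (2):

$$S(H)\le\sum_{i=1}^k(j_ir_i+\rho+1).$$

Here $j_i$ counts the members of $\{\rho,\rho+1,\rho+4,\rho+5\}$ smaller than $r_i$. Each summand is at most $5(r_i-1)$:

- If $r_i=\rho$, it equals $r_i+1$, and $r_i\ge2$.
- If $\rho<r_i\le\rho+4$, it is at most $3r_i$, and $r_i\ge3$.
- If $r_i=\rho+5$, it equals $4r_i-4$.
- If $r_i\ge\rho+6$, it is at most $5r_i-5$.

Hence $S(H)\le5S(\widehat G)$ in this case. ∎

## C Proof of Theorem 3

Section 5.2 proves tightness. Case 2 above gives the ratio $1/5>7/36$, so assume $\rho=1$. We need one more estimate.

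**Lemma 7.** *Let $\varphi(1)=0$, $\varphi(2)=4$, and $\varphi(m)=3m-1$ for $m\ge3$. Then $\sum_w\varphi(m_w)\le6d_1$.*

*Proof.* We use Lemma 5 again, with a correction for ties in the minimum.

Fix a block $(C,U)$ and put $m=|U|$. For $a\in C$, let $P_a=\{v\in U:(a,v)\in D_1\}$, and say that $a$ is *live* on $U\setminus P_a$. By $(*)$, two sources are both live on at most one target.

Let $\mu=\min_{a\in C}|P_a|$, and call the sources attaining it *best*. Two distinct best sources $a,b$ are *partners* if $P_a\cap P_b=\emptyset$. In that case $a$ or $b$ is live on each target of $U$, which implies:

> $(**)$ Given two partners, any third source adjacent in $G$ to all of $U$ is live on at most two targets of $U$.

Let $L\subseteq\mathbb R^U$ be spanned by the vectors $\mathbf 1_{P_a}-\mathbf 1_{P_b}$ over partners $a,b$. Put $\lambda=\dim L$ and

$$f(C,U)=3\mu-\lambda.$$

A single source has $\lambda=0$, so the right side of Lemma 5 is $3d_1$. It suffices to check the hypotheses of that lemma and show that $2\gamma_f(w)\ge\varphi(m_w)$.

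**$f$ is nonnegative.** The generators of $L$ have coordinate sum zero, so $\lambda\le m-1$. If $m\ge5$ and partners exist, every best source is live on $m-\mu\ge m/2>2$ targets. By $(**)$ there is then no third best source, so $\lambda\le1$. Thus $\lambda\le3$ always. If $\mu=0$, all generators vanish and $\lambda=0$. Hence $f\ge0$.

**$f$ is superadditive.** Let $U=U'\sqcup U''$, and mark the quantities of the two parts with primes. We have $\mu\ge\mu'+\mu''$. If this is strict, then

$$f\ge3\mu-3\ge3\mu'+3\mu''\ge f'+f''.$$

Otherwise every best source for $U$ is best for both parts, and partners remain partners. Then $L\subseteq L'\oplus L''$, so $\lambda\le\lambda'+\lambda''$ and again $f\ge f'+f''$.

**The bound at a node.** Fix $w$, and put $U=U(w)$ and $m=m_w$. Let $X,Y$ be the covers of its inputs and $W=X\sqcup Y$. Subscripts indicate the block, and we choose names so that $\mu_X\ge\mu_Y$. Then $\mu_W=\mu_Y$ and $L_Y\subseteq L_W$, so

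$$\gamma:=\gamma_f(w)=3\mu_X+\lambda_W-\lambda_X-\lambda_Y\ \ge\ 3\mu_X-\lambda_X\ \ge\ 0.$$

This settles $m=1$. By $(*)$, we have $2\mu_X\ge\mu_X+\mu_Y\ge m-1$. If $m=2$, then $\mu_X\ge1$ and $\lambda_X\le1$, so $2\gamma\ge4$. For $m\ge3$ there are three cases.

*Case 1: $2\mu_X=m-1$.* Then $\mu_Y=\mu_X\ge1$. Any two best sources $a,b$ of $W$ satisfy $|P_a\cup P_b|\ge m-1=|P_a|+|P_b|$, so they are partners. The vectors $\mathbf 1_{P_a}$ of the best sources are therefore nonzero with disjoint supports. So in each of $X,Y,W$, the dimension $\lambda$ is the number of best sources minus one. This gives $\lambda_W=\lambda_X+\lambda_Y+1$ and $2\gamma=3m-1$.

*Case 2: $2\mu_X\ge m$ and $\lambda_X=0$.* Then $2\gamma\ge6\mu_X\ge3m$.

*Case 3: $2\mu_X\ge m$ and $\lambda_X>0$.* Now $X$ contains partners, so $\mu_X=m/2$. By $(**)$, we have $m-2\le\mu_Y\le m/2$. Since $m\ge3$ is even, this forces $m=4$ and $\mu_X=\mu_Y=2$. Up to sign, each generator is one of the orthogonal vectors

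$$(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1).$$

None is a generator for both $X$ and $Y$, since a source of $X$ and a source of $Y$ would then be live on the same two targets. So $L_X$ and $L_Y$ are orthogonal subspaces of $L_W$. Hence $\lambda_W\ge\lambda_X+\lambda_Y$ and $2\gamma\ge6\mu_X=3m$. ∎

For every $m\ge1$,

$$7(m-1)=\varphi(m)+3(m-1)+\max(m-3,0).$$

Sum this identity over $w$. Equation (3), Lemma 7, and Lemma 6 at $t=1$ and $t=3$ give

$$7S(H)\le6d_1+3(d_1+d_2)+(d_3+d_4)=9d_1+3d_2+d_3+d_4.$$

By (2), an iteration of redundancy $r$ contributes at most $36$, $72$ and $104$ to the right side for $r=2,3,4$ respectively, and at most $28r$ for $r\ge5$. Each is at most $36(r-1)$. Therefore $7S(H)\le36S(\widehat G)$. ∎

## D Proof of Corollary 4

Bypass the aggregation nodes of $H$ that have one input. Replace each aggregation node with $j\ge3$ inputs by a chain of $j-1$ binary nodes. This preserves equivalence and cost.

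For part 1, the resulting binary HAG has at most $(\Delta-1)k$ aggregation nodes. Continue the search to that capacity. By Theorem 3, the longer run saves at least $\frac7{36}S(H)$. The savings per iteration never increase, so the first $k$ iterations obtain at least a $1/(\Delta-1)$ share.

For part 2, each iteration lowers the total in-degree of the targets by at least two. So $k\ge|E|$ forces $\rho=1$. The proof of Theorem 3 for $\rho=1$ does not use the number of nodes of $H$. ∎
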